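\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}

\title{Achieving Fully Proportional Representation:\\
The Approximation Threshold for Large Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the satisfaction-based utilitarian Monroe rule can be
approximated when $K$ out of $m$ candidates are elected and
$K \ll m \ll K^2$. Our result covers all efficiently computable scoring
functions that are asymptotically flat on the first $O(1)$ positions and
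negligible on the last $O(K)$ positions. For each of them we give an explicit
number $\rho$, depending only on the first $K$ scores, such that a
deterministic polynomial-time algorithm achieves ratio $\rho-o(1)$, whereas
ratio $\rho+\epsilon$ is $\np$-hard. For approval ballots and truncated Borda
ballots of growing length $P\le K$, the threshold is $1-(1-P/K)/e$. We also
consider the full Borda score with a fixed ratio $\kappa=K/m$. As
$\kappa\to0$, its threshold is $1-\kappa/2+o(\kappa)$ unless $\p=\np$. If the
Unique Games Conjecture also holds, it is $1-\kappa/2+\kappa^2/2+o(\kappa^2)$.
\end{abstract}

\section{Introduction}

We study the limits of efficient winner determination under the Monroe
rule~\cite{monroe}. There are $n$ voters, each of whom ranks $m$ candidates,
and a committee of size $K$ is to be elected. The rule divides the voters
into $K$ constituencies of equal size and gives each constituency its own
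representative. A voter whose representative is her $i$'th choice has
satisfaction $\alpha_i$, and the rule maximizes the total satisfaction. Thus
every voter has a personal representative and all the seats carry equal
weight. Finding the outcome is, however, $\np$-hard~\cite{prz,bsu}.

Skowron, Faliszewski, and Slinko~\cite{sfs} found two reasons why good
outcomes can still be computed. The first is the pigeonhole principle: while
many voters are unassigned, some unelected candidate is ranked high by a whole
constituency of them. This gives their Algorithm~A, whose ratio for the Borda
score is $1-\frac{K-1}{2(m-1)}-O(\frac{\log K}{K})$. The second is
submodularity. This gives their greedy Algorithm~GM, whose ratio is $1-1/e$
for every scoring function. They proved no inapproximability result for this
variant of the rule. They asked whether it has an approximation scheme, how to
bound the optimum from above, and what happens for approval-style scores and
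for truncated ballots.

Behind these questions there is a single one: \emph{given a scoring function,
what fraction of the optimal satisfaction can an efficient procedure
guarantee?} We answer it for a broad class of scoring functions when
$K\ll m\ll K^2$. This range models parliamentary elections, where there are
many candidates per seat but the number of seats is larger still. (The running
example of~\cite{sfs} has $K=460$ and $m\approx6000$. Our bounds are
asymptotic, and we do not claim that the error terms are small at that size.)

\subsection{Our Results}

Normalize the scores so that $1=\alpha_1\ge\dots\ge\alpha_m\ge0$, and define
\begin{equation}\label{eq:rho}
\rho(\alpha,K)=\min_{\substack{b\in\{0,\dots,K\}\\ t\in[0,1]}}
\frac{\sum_{i=1}^K\max(\alpha_i,e^{-t})+(K-b)\bigl(1-(1+t)e^{-t}\bigr)}
     {\alpha_1+\dots+\alpha_b+(K-b)} .
\end{equation}
A \emph{scoring family} specifies, for each $K$, a number $m=m(K)$ of
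candidates and a scoring vector $\alpha$ of length $m$, computable in time
polynomial in $K$. We call the family \emph{regular} if, as $K\to\infty$, we
have $m/K\to\infty$ and, for every fixed $q$, $\alpha_q\to1$ and
$\alpha_{m-qK}\to0$. The scores may decrease arbitrarily in between.

\begin{theorem}\label{thm:main}
Fix a regular scoring family with $m=o(K^2)$. The Monroe rule has a
deterministic polynomial-time $(\rho(\alpha,K)-o(1))$-approximation algorithm.
Unless $\p=\np$, there is no $\epsilon>0$ for which a polynomial-time
algorithm achieves ratio $\rho(\alpha,K)+\epsilon$ for all large $K$.
\end{theorem}

In more detail, we show the following.
\begin{enumerate}
\item The hardness result holds for every regular family
(Theorem~\ref{thm:hard}). The algorithm works for every scoring vector,
provided that $m=o(K^2)$ (Theorem~\ref{thm:alg}). For $m\gg K^2$ the formula
is false in general, unless $\p=\np$ (Proposition~\ref{prop:many}).

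\item Suppose that the voters approve, or give Borda points to, only their top
$P$ candidates, where $P\le K$, $P\to\infty$, and $K\ll m\ll K^2$. Then the
threshold is $1-(1-P/K)/e$ (Corollary~\ref{cor:approval}). For $P=K/2$ this is
about $0.816$, whereas the guarantees of~\cite{sfs} give $0.632$.

\item For the full Borda score, Theorem~\ref{thm:main} only says that the
threshold tends to $1$, so we prove a finer result. Let $m=K/\kappa$, where
$1/\kappa\ge2$ is a fixed integer. We achieve ratio
$1-\kappa/2+\kappa^2/2-\kappa^3$ (Corollary~\ref{cor:borda}). As
$\kappa\to0$, the linear term is optimal unless $\p=\np$. If the Unique Games
Conjecture also holds, so is the quadratic term (Theorem~\ref{thm:borda}).
Thus, unless $\p=\np$, the loss of Algorithm~A is optimal to first order and
there is no polynomial-time approximation scheme.
\end{enumerate}

Our algorithm combines candidates sampled from a linear program with
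candidates supplied by the pigeonhole principle. The difficulty is that the
latter depend on which voters remain unassigned, which in turn depends on the
whole committee. We show that a single unassigned voter provides a reserve
price for every seat of every subcommittee (Lemma~\ref{lem:reserve}). It then
suffices to draw one sample that is good for the reserve prices of most
voters, and to let local search find the remaining candidates.

\subsection{Related Work}

The closest work is~\cite{sfs}. Besides the bounds above, it gives a
randomized $(0.715-\epsilon)$-approximation algorithm for the Borda score.
Tight results are known for several problems without capacities.

\begin{description}
\item[The Chamberlin--Courant Rule.] This rule~\cite{cc} allows constituencies
of any size. Lu and Boutilier~\cite{lb} gave a $(1-1/e)$-approximation
algorithm for it, and Skowron and Faliszewski~\cite{sf} analyzed the greedy
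algorithm for long approval ballots. Munagala, Shen, and Wang~\cite{msw} showed
that for the Borda score the ratio $1-\frac1{K+1}$ is essentially optimal.
Like us, they use the regularity of Feige's coverage instances~\cite{feige}.
For a related rule, they also mix LP rounding with a second source of
candidates.

\item[Coverage and Submodular Maximization.] Tight ratios for Thiele rules and
concave coverage problems appear in~\cite{dmms,bff}. Filmus, Schwartz, and
Smal~\cite{fss} study coverage when a constant fraction of the sets is chosen.
Our threshold for approval ballots resembles the ratio $1-c/e$ for submodular
functions of curvature $c$~\cite{svw}. It does not follow from that result,
because the Monroe objective can have curvature $1$ for every $P$.
\end{description}

We borrow several ideas. Scaling an LP solution before rounding it goes back
at least to Ageev and Sviridenko~\cite{as}, and replacing a cardinality
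constraint by a price is familiar from Jain and Vazirani~\cite{jv}. We also use
the lattice of dual solutions of the assignment problem~\cite{ss}, and the fact
that a local optimum of a submodular function dominates its subsets~\cite{fmv}.

\section{Preliminaries}

\noindent\textbf{Preferences.}\quad
We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. There is a set $N$ of $n$
agents and a set $A$ of $m$ alternatives. Agent $v$ ranks alternative $c$ at
position $\pos_v(c)$, and her satisfaction with it is
$u_v(c)=\alpha_{\pos_v(c)}$. The scores are rational and may have ties. As
in~\cite{sfs}, we assume that $K$ divides $n$. We set $L=n/K$.\medskip

\noindent\textbf{Assignments.}\quad
A \emph{partial assignment} to a set $S\subseteq A$ gives each agent at most
one member of $S$, and each member at most $L$ agents. Its \emph{value} is its
total satisfaction divided by $L$. Let $z(S)$ be the largest such value. It
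can be computed by network flow, and it satisfies
$0\le z(S\cup\{c\})-z(S)\le1$. If $|S|\le K$, then every partial assignment to
$S$ extends to a Monroe assignment of no smaller value. Thus our problem is to
approximate $\OPT=\max_{|S|\le K}z(S)\le K$.\medskip

\noindent\textbf{The Threshold.}\quad
Let $\psi(t)=1-(1+t)e^{-t}$. By concavity,
\begin{equation}\label{eq:tangent}
1-e^{-s}\le se^{-t}+\psi(t),\qquad\text{with equality for }s=t.
\end{equation}
We denote the numerator in~\eqref{eq:rho} by $G(b,t)$ and the denominator by
$H(b)$, and we abbreviate $\rho(\alpha,K)$ to $\rho$. Since $G(0,0)=H(0)$ and
$e^{-t}+\psi(t)\ge1-1/e$, we have $1-1/e\le\rho\le1$. Since $G\ge K/e$, every
minimizer has $H(b)\ge K/e$. Finally, for all $t\in[0,1]$,
\begin{equation}\label{eq:key}
\sum_{i=1}^K\max(\rho\alpha_i,\rho-\psi(t))
=\max_b\bigl(\rho H(b)-(K-b)\psi(t)\bigr)
\le\sum_{i=1}^K\max(\alpha_i,e^{-t}).
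\end{equation}

\noindent\textbf{Computational Issues.}\quad
A \textsc{Label-Cover} instance consists of a biregular bipartite graph with
sides $X$ and $Y$, alphabets $\Sigma_X$ and $\Sigma_Y$, and a map
$\pi_{xy}\colon\Sigma_X\to\Sigma_Y$ for each edge. A labeling satisfies the
edge $xy$ if $\pi_{xy}$ maps the label of $x$ to that of $y$. The value of the
instance is the largest fraction of edges that a labeling satisfies. For every
$\sigma>0$ there are fixed alphabets for which it is $\np$-hard to distinguish
value $1$ from value at most $\sigma$~\cite{raz,feige}.

The Unique Games Conjecture (UGC)~\cite{khot}, in its standard biregular form,
makes the same assertion for bijective maps, with ``value at least
$1-\sigma$'' in place of ``value $1$''. A proof has been announced
in~\cite{ugt}. We keep it as a hypothesis, and use it only in
Lemma~\ref{lem:ug} and Theorem~\ref{thm:borda}(b).

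\section{Hardness of Approximation}

All our reductions start from set systems of the following kind.

\begin{definition}
A \emph{$(k,L,q)$-system} has $kL$ elements and at most $qk$ sets. Each set
has at most $L$ elements, and each element belongs to at most $q$ sets.
\end{definition}

The next lemma is essentially due to Feige~\cite{feige}; see also Feige,
Lov\'asz, and Tetali~\cite{flt}. We include a proof because we need all of its
features at once.

\begin{lemma}\label{lem:cover}
For every $\epsilon>0$ there is a $q$ such that it is $\np$-hard to distinguish
the following kinds of $(k,L,q)$-systems.
\begin{description}
\item[Yes:] Some $k$ sets cover all the elements.
\item[No:] For all $\ell$ and all $t\in[0,1]$, any $\ell$ sets cover at most
$L\bigl(\ell e^{-t}+k(\psi(t)+\epsilon)\bigr)$ elements.
\end{description}
\end{lemma}

\begin{proof}
Choose $C$ with $e^{-C}\le\epsilon$, and an integer $h$ such that
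$(1-1/h)^{hs}\ge e^{-s}-\epsilon/2$ for all $s\in[0,C]$. Then choose $J$ and
$\sigma$ with $hC/J+h^2J^2\sigma\le\epsilon/2$.

Given a \textsc{Label-Cover} instance, let the elements be the tuples
$(y,x_1,\dots,x_h,\varphi)$, where $x_1,\dots,x_h$ are neighbors of $y\in Y$
and $\varphi\colon\Sigma_Y\to[h]$. There is a set for each
$(x,a)\in X\times\Sigma_X$. It contains the tuples in which, for some $j$, we
have $x_j=x$ and $\varphi(\pi_{xy}(a))=j$. By biregularity, each set contains
exactly a $1/|X|$ fraction of the elements. So we have a system with $k=|X|$
and $q=h|\Sigma_X|$. A labeling that satisfies all the edges gives $k$ sets
that cover all the elements.

Suppose now that the value is at most $\sigma$. By~\eqref{eq:tangent}, it
suffices to show that any $\ell$ sets miss at least an $e^{-\ell/k}-\epsilon$
fraction of the elements. We may assume that $\ell\le Ck$. Let $\calL(x)$ be
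the list of labels $a$ for which $(x,a)$ is chosen, and draw a random element.
Each list $\calL(x_j)$ has expected size $\ell/k$. Hence, with probability at
least $1-hC/J$, all $h$ lists are \emph{short}, that is, of size at most $J$.

For $i\ne j$, the probability that $\calL(x_i)$ and $\calL(x_j)$ are short and
have intersecting projections to $\Sigma_Y$ is at most $J^2\sigma$. Indeed,
label each $x$ randomly from its list, and label each $y$ by projecting a
random label from the list of a random neighbor. The expected fraction of
satisfied edges is at least that probability divided by $J^2$.

So, with probability at least $1-\epsilon/2$, the $h$ projected lists are
pairwise disjoint. In this case a random $\varphi$ leaves the element uncovered
with probability at least $(1-1/h)^{\sum_j|\calL(x_j)|}$. By Jensen's
inequality, the uncovered fraction is at least
$(1-1/h)^{h\ell/k}-\epsilon/2\ge e^{-\ell/k}-\epsilon$.
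\end{proof}

Both cases of the lemma are preserved when we take disjoint copies of the
system, because the bound in the no-case is linear in $\ell$ and $k$.\medskip

\noindent\textbf{The Election.}\quad
Given a $(k',L,q)$-system and numbers $K\ge k'$ and $m\ge(q+1)K$, we form the
following election. There is one alternative for each set. The remaining
alternatives, at least $m-qK$ of them, are dummies $d_1,d_2,\dots$. There is
one agent for each element, and there are $(K-k')L$ filler agents, who belong
to no set. Each agent has a preference order of the form
\[
\text{sets that contain her}\ \succ\ d_1\succ d_2\succ\cdots\ \succ\
\text{other sets}.
\]
Nobody ranks $d_i$ above position $i$. Thus, if a size-$K$ committee $W$
includes $\ell$ sets, which together cover $\ell'L$ elements, then
\begin{equation}\label{eq:upper}
z(W)\le\sum_{i=1}^{K-\ell}\alpha_i+\ell'+(\ell-\ell')\alpha_{m-qK}.
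\end{equation}

\begin{theorem}\label{thm:hard}
Fix a regular scoring family and $\epsilon\in(0,1)$. Unless $\p=\np$, no
polynomial-time algorithm achieves ratio $\rho(\alpha,K)+\epsilon$ for all
large $K$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. We apply Lemma~\ref{lem:cover} with
$\epsilon'=\epsilon/100$ and show how to distinguish its two cases. Given a
$(k,L,q)$-system, take $K=\max(\lceil k/\epsilon'\rceil,K_0)$. Here the
constant $K_0$ is so large that the algorithm's guarantee applies,
$m\ge(q+1)K$, $\alpha_q\ge1-\epsilon'$, and $\alpha_{m-qK}\le\epsilon'$.

By trying all $b$ and a fine grid of values of $t$, we find $b$ and $t$ with
$G(b,t)\le(\rho+\epsilon')H(b)$. As $G\ge K/e$, we have $H(b)\ge K/6$. Let
$k'\in[k,K]$ be a multiple of $k$ with $|k'-(K-b)|\le k\le\epsilon'K$. We build
the election from $k'/k$ copies of the system.

In the no-case, \eqref{eq:upper} shows that every committee has value at most
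\[
\max_{0\le \ell\le K}\Bigl(\sum_{i=1}^{K-\ell}\alpha_i+\ell e^{-t}\Bigr)
+k'\psi(t)+2\epsilon'K\le G(b,t)+3\epsilon'K .
\]
In the yes-case, some $k'$ sets partition the elements. We assign the element
agents to these sets and the filler agents to $d_1,\dots,d_{K-k'}$. This gives
\[
\OPT\ge k'\alpha_q+\sum_{i=1}^{K-k'}\alpha_i\ge H(b)-2\epsilon'K .
\]
So the algorithm returns a value of at least
$(\rho+\epsilon)H(b)-4\epsilon'K\ge G(b,t)+12\epsilon'K$, which distinguishes
the two cases.
\end{proof}

Some condition on the top scores is needed: for $\alpha=(1,0,\dots,0)$ the
function $z$ is additive and the problem is easy. On the other hand, when there
are very many alternatives the problem can be harder than~\eqref{eq:rho}
indicates. Recall that $P$-approval has $\alpha_i=1$ for $i\le P$ and
$\alpha_i=0$ otherwise.

\begin{proposition}\label{prop:many}
For a family of $P$-approval vectors with $P\le K$, $P\to\infty$, and
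$m/K^2\to\infty$, and for each $\epsilon>0$, achieving ratio $1-1/e+\epsilon$
is $\np$-hard.
\end{proposition}

\begin{proof}
Take copies of a system from Lemma~\ref{lem:cover}, applied with $\epsilon/2$,
to get a $(K,L,q)$-system with $P\ge q$ and $m\ge qK^2$. We may assume that
each element is in some set. Create $P$ alternatives for each set, and pad with
alternatives that nobody approves. Each element approves $P$ alternatives of
sets that contain it, including the first alternative of each such set. In the
yes-case $\OPT=K$. In the no-case, $t=1$ gives $\OPT\le(1-1/e+\epsilon/2)K$.
\end{proof}

We now turn to the Borda score, $\alpha_i=\frac{m-i}{m-1}$, with $m=K/\kappa$
for a fixed integer $1/\kappa$. To obtain the quadratic term we need an error
of $o(\kappa^2)$ with $q$ much smaller than $1/\kappa$, which
Lemma~\ref{lem:cover} does not provide. We use a long-code reduction in the
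style of~\cite{kkmo}. For the rest of this section, $o(\cdot)$ refers to
$\kappa\to0$.

\begin{lemma}\label{lem:ug}
Assume the UGC. For small $\kappa$ and $q=\lfloor\kappa^{-1/3}\rfloor$, it is
$\np$-hard to distinguish the following kinds of $(k,L,q)$-systems.
\begin{description}
\item[Yes:] Some $k$ sets cover at least a $1-\kappa^3$ fraction of the
elements.
\item[No:] For all $s\ge0$, any $sk$ sets cover at most a
$(1-\kappa)s+\kappa^2/2+o(\kappa^2)$ fraction of the elements, with the error
term independent of $s$.
\end{description}
\end{lemma}

\begin{proof}
Let $\omega^1,\dots,\omega^q\in[q]^r$ be random strings such that the tuples
$(\omega^1_i,\dots,\omega^q_i)$, for $i\in[r]$, are independent uniform
permutations of $[q]$. For $g\colon[q]^r\to[0,1]$, put
\[
s(g)=q\,\E g,\qquad C(g)=1-\E\prod_{j=1}^q(1-g(\omega^j)),\qquad
w(g)=s(g)-C(g)\ge0 .
\]
The influence of coordinate $i$ on $g$ is the expected variance of $g$ given
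all the other coordinates. We claim that there is a $\tau>0$, depending only on
$\kappa$, such that every $g$ with all influences at most $\tau$ satisfies
\begin{equation}\label{eq:waste}
w(g)\ge\kappa s(g)-\kappa^2/2-o(\kappa^2).
\end{equation}

If $f\colon[q]\to\mathbb R$ has mean zero, then
$\E[f(\omega^1_i)\mid\omega^2_i,\omega^3_i]=-(f(\omega^2_i)+f(\omega^3_i))/(q-2)$.
So the maximal correlation between one entry of a random permutation and two
others is at most $\lambda=2/(q-2)$. Let $\Gamma_\lambda(a,a')$ be the
probability that two standard Gaussians with correlation $\lambda$ fall below
their $a$-quantile and $a'$-quantile, respectively. By a theorem of
Mossel~\cite[Theorem~1.14]{mossel}, there is a $\tau>0$, independent of $r$,
such that every $g$ with mean $d$ and all influences at most $\tau$ satisfies
\[
\E\,g(\omega^1)g(\omega^2)\ge\Gamma_{-\lambda}(d,d)-\kappa^5,\qquad
\E\,g(\omega^1)g(\omega^2)g(\omega^3)\le
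\Gamma_\lambda(d,\Gamma_\lambda(d,d))+\kappa^5 .
\]
Gaussian hypercontractivity and its reverse form (see~\cite{odonnell}) give
$\Gamma_\lambda(a,a')\le(aa')^{1/(1+\lambda)}$ and
$\Gamma_{-\lambda}(a,a')\ge(aa')^{1/(1-\lambda)}$.

Write $s=s(g)=qd$. If $s\le\kappa/2$, then \eqref{eq:waste} is trivial. If
$\kappa/2\le s\le3\kappa$, then $\lambda\log(1/d)=o(1)$, and the Bonferroni
inequalities give
\[
w(g)\ge(1-o(1))\binom q2d^2-(1+o(1))\binom q3d^3-q^3\kappa^5
=(1-o(1))\frac{s^2}2 .
\]
This implies~\eqref{eq:waste}, because $s^2/2\ge\kappa s-\kappa^2/2$. If
$s>3\kappa$, put $a=3\kappa/s$. The function $a\mapsto C(ag)$ is concave on
$[0,1]$ and vanishes at $0$. Hence, by the previous case,
$w(g)\ge w(ag)/a\ge(3/2-o(1))\kappa s$. This proves the claim.

Now take a unique game with alphabet $[r]$. The sets are indexed by
$X\times[q]^r$, and $k=|X|q^{r-1}$. We generate an element by drawing $y\in Y$,
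independent neighbors $x_1,\dots,x_q$ of $y$, and strings
$\omega^1,\dots,\omega^q$ as above. We then resample each symbol uniformly and
independently with probability $\kappa^4$, obtaining strings $\tilde\omega^j$.
The element belongs to the sets $(x_j,\tilde\omega^j\circ\pi_{x_jy})$, for
$j\in[q]$. We create one element for each value of a uniform seed of this
experiment. The $j$'th set of a random element is uniformly distributed, so we
obtain a $(k,L,q)$-system.

Suppose that a labeling satisfies a $1-\sigma$ fraction of the edges. Choose
the $k$ sets $(x,\omega)$ in which $\omega$ has symbol $1$ at the label of $x$.
They cover at least a $1-q\sigma-\kappa^4$ fraction of the elements, which is at
least $1-\kappa^3$ for small $\sigma$.

Suppose that the value is at most $\sigma$, and fix $sk$ sets. Let
$f_x(\omega)$ be the probability that $(x,\tilde\omega)$ is among them, and let
$g_y(\omega)$ be the average of $f_x(\omega\circ\pi_{xy})$ over the neighbors
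$x$ of $y$. The covered fraction is $\E_yC(g_y)$, and $\E_ys(g_y)=s$. Because of
the resampling, the influences of each $f_x$ sum to at most $\kappa^{-4}$.

Call $y$ bad if some coordinate $i$ has influence above $\tau$ on $g_y$, and
label $y$ with $i$. By convexity, for at least a $\tau/2$ fraction of its
neighbors $x$, the coordinate $\pi_{xy}^{-1}(i)$ has influence at least
$\tau/2$ on $f_x$. Label each $x$ with a random one of its at most
$2/(\tau\kappa^4)$ coordinates of influence at least $\tau/2$. This labeling
shows that the fraction of bad $y$ is at most $4\sigma/(\tau^2\kappa^4)$, which
is at most $\kappa^3$ for small $\sigma$. For bad $y$ we use
$C(g_y)\le\min(1,s(g_y))\le(1-\kappa)s(g_y)+\kappa$, and for the others we
use~\eqref{eq:waste}. Averaging over $y$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:borda}
Assume that $\p\ne\np$. For the Borda score with $m=K/\kappa$, the ratio of
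every polynomial-time algorithm is
\begin{itemize}
\item[(a)] at most $1-\kappa/2+o(\kappa)$, and
\item[(b)] at most $1-\kappa/2+\kappa^2/2+o(\kappa^2)$ if the UGC holds.
\end{itemize}
\end{theorem}

\begin{proof}
We build the election from many copies of a system, with $k'=K$. Consider a
committee with $sK$ sets that cover an $s-w$ fraction of the elements; note that
$w\ge0$. By~\eqref{eq:upper},
\[
1-z(W)/K\ge\kappa(1-s)^2/2+(1-q\kappa)w-O(1/K).
\]
In the yes-case of either lemma, $\OPT/K\ge1-\kappa^3-O(q/K)$. We take $K$ so
large that the $O(\cdot)$ terms are below $\kappa^3$. It remains to bound
$\kappa(1-s)^2/2+(1-q\kappa)w$ from below in the no-case.

(a) Fix a small $\epsilon$, take $q$ from Lemma~\ref{lem:cover}, and let
$\kappa\le\min(\epsilon,1/(2q))$. Using $t=s$, we get
$w\ge s-1+e^{-s}-\epsilon\ge s^2/3-\epsilon$. If $s\ge3\sqrt\epsilon$, then the
second summand is at least $\epsilon\ge\kappa$. Otherwise the first summand is
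at least $\kappa(1-3\sqrt\epsilon)^2/2$. As $\epsilon$ is arbitrary, the claim
follows.

(b) The no-case of Lemma~\ref{lem:ug} is also preserved under copies, so
$w\ge\kappa s-\kappa^2/2-o(\kappa^2)$. Thus our expression is at least
\[
\frac\kappa2-\frac{\kappa^2}2+\frac{\kappa s^2}2-q\kappa^2s-o(\kappa^2)
\ge\frac\kappa2-\frac{\kappa^2}2-\frac{q^2\kappa^3}2-o(\kappa^2),
\]
and $q^2\kappa^3\le\kappa^{7/3}$.
\end{proof}

\section{An Algorithm That Attains the Threshold}

In this section $\alpha$, $K$, and $m$ are arbitrary, and all the implied
constants are absolute. We set
\[
\delta=\max\bigl(\sqrt m/K,\;K^{-1/4}\bigr),\qquad
D=\lceil\delta K\rceil,\qquad T=\lceil1/\delta\rceil .
\]
Note that $m\le D^2$. We assume that $\delta\le1/2$, as otherwise our
guarantees are vacuous.

\subsection{Reserve Prices}

A \emph{fractional assignment} to $S$ is a nonnegative matrix
$(\xi_{wc})_{w\in N,c\in S}$ whose rows sum to at most $1$ and whose columns sum
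to at most $L$. The submodularity in the next lemma was proved
in~\cite{sfs}. The second part says that one unassigned agent is as useful as
an unlimited supply of her copies, even after we shrink the committee.

\begin{lemma}\label{lem:reserve}
The function $z$ is submodular. Moreover, let $S\subseteq W$, let agent $v$ be
unassigned in some optimal partial assignment to $W$, and let
$0\le r_c\le u_v(c)$ for $c\in S$. Then every fractional assignment $\xi$ to
$S$ satisfies
\[
z(S)\ge\sum_{c\in S}r_c+\frac1L\sum_{w\in N}\sum_{c\in S}
\xi_{wc}\,(u_w(c)-r_c)_+ .
\]
\end{lemma}

\begin{proof}
For $\theta\in\mathbb R_{\ge0}^N$, let $p_c(\theta)=\max_w(u_w(c)-\theta_w)_+$
and $h_S(\theta)=\frac1L\sum_w\theta_w+\sum_{c\in S}p_c(\theta)$. By LP duality
and the integrality of the assignment polytope, $z(S)=\min_\theta h_S(\theta)$.
Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. We have
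$p_c(\theta\vee\theta')\le\min(p_c(\theta),p_c(\theta'))$ and
$p_c(\theta\wedge\theta')=\max(p_c(\theta),p_c(\theta'))$. Hence, for any two
sets $W$ and $S$,
\[
h_{W\cup S}(\theta\vee\theta')+h_{W\cap S}(\theta\wedge\theta')
\le h_W(\theta)+h_S(\theta').
\]
Taking $\theta$ optimal for $W$ and $\theta'$ optimal for $S$ proves
submodularity.

If $S\subseteq W$, the same inequality shows that $\theta''=\theta\wedge\theta'$
is optimal for $S$. By complementary slackness $\theta_v=0$, so $\theta''_v=0$
and $p_c(\theta'')\ge u_v(c)\ge r_c$. Therefore
$(u_w(c)-r_c)_+\le\theta''_w+(p_c(\theta'')-r_c)$, where both summands are
nonnegative. Multiplying by $\xi_{wc}/L$ and summing bounds the last term in the
lemma by $h_S(\theta'')-\sum_{c\in S}r_c$, as required.
\end{proof}

\subsection{Sampling from the Linear Program}

Let $(x,y)$ be an optimal solution of the following relaxation of the integer
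program of Potthoff and Brams~\cite{pb}:
\begin{equation}\label{eq:lp}
\max\ \frac1L\sum_{w,c}u_w(c)x_{wc}\quad\text{subject to}\quad
\sum_cx_{wc}=1,\quad\sum_wx_{wc}=Ly_c,\quad0\le x_{wc}\le y_c\le1 .
\end{equation}
Its value is at least $\OPT$, and $\sum_cy_c=K$. The next inequality analyzes
our rounding for a single agent. In its application, the alternatives in $F$
are elected outright and have reserve prices $r_c$, whereas every other
alternative $c$ is sampled with probability $ty_c$.

\begin{lemma}\label{lem:agent}
Let $t\in[0,1]$, $\rho\in[1-1/e,1]$, and $\psi=\psi(t)$. Let $(x_c)$ be a
probability distribution on $A$, let $F\subseteq A$, and let
$a_c,r_c\in[0,1]$, with $r_c=0$ for $c\notin F$. Put
\[
\mu=\sum_{c\notin F}x_c,\qquad
\mu(\tau)=\sum_{c\notin F,\ a_c>\tau}x_c,\qquad
\eta(\tau)=\sum_{c\in F,\ a_c-r_c>\tau}x_c .
\]
Then
\[
\int_0^1\Bigl(1-(1-\eta(\tau))e^{-t\mu(\tau)}\Bigr)d\tau-te^{-t}\mu
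\ \ge\ \sum_cx_c\bigl(\rho a_c-\max(\rho r_c,\rho-\psi)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau_0=\psi/\rho<1$. On the right, the coefficient of $x_c$ equals
$\rho a_c-\rho+\psi$ for $c\notin F$, and is at most
$\rho\min((a_c-r_c)_+,\tau_0)$ for $c\in F$. Since $te^{-t}+\psi=1-e^{-t}$, it
suffices to prove that $\int_0^1I(\tau)\,d\tau\ge0$, where
\[
I(\tau)=1-(1-\eta(\tau))e^{-t\mu(\tau)}+\rho(\mu-\mu(\tau))-\mu(1-e^{-t})
-\rho\,\eta(\tau)\mathbf 1[\tau<\tau_0].
\]
Put $\nu=1-\mu$, and write $\rho=1-(1-s)e^{-t}$ with $s\in[0,1]$. Define
\[
S_1=\mu se^{-t},\qquad S_2=1-e^{-t\mu}-\mu(1-e^{-t}),\qquad
d=e^{-t}\bigl(\mu e^{t\nu}-1+\nu s\bigr).
\]
We first show that $S_2\ge\psi\mu\nu$. As a function of $\mu$, the difference
$\phi(\mu)=S_2-\psi\mu(1-\mu)$ satisfies $\phi(0)=\phi(1)=\phi'(1)=0$ and
$\phi'''\ge0$. By the error formula for Hermite interpolation,
$\phi(\mu)=\phi'''(\zeta)\mu(1-\mu)^2/6\ge0$ for some $\zeta\in[0,1]$.

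The expression $I(\tau)$ is linear in $\eta(\tau)\in[0,\nu]$ and concave in
$\mu(\tau)\in[0,\mu]$. So it is smallest at a corner of this rectangle. For
$\tau<\tau_0$, its values at the corners $(0,0)$, $(0,\mu)$, $(\nu,0)$, and
$(\nu,\mu)$ are $S_1$, $S_2$, $S_1+(1-\rho)\nu$, and $-d$, respectively. Thus
$I(\tau)\ge\min(0,-d)$. For $\tau\ge\tau_0$ the expression increases with
$\eta(\tau)$, so $I(\tau)\ge\min(S_1,S_2)\ge0$.

We may therefore assume that $d>0$, and we have to show that
$\tau_0d\le(1-\tau_0)\min(S_1,S_2)$. Since $\rho-\psi=(s+t)e^{-t}$, this reads
\begin{equation}\label{eq:goal}
\psi e^td\le(s+t)\min(S_1,S_2).
\end{equation}
We have $\mu e^{t\nu}\le(1-\nu)e^\nu\le1-\nu^2/2$. So $d>0$ implies $s>\nu/2$,
and also
\[
e^td=s\mu(e^{t\nu}-1)+(1-s)(\mu e^{t\nu}-1)\le2st\mu\nu .
\]
Now \eqref{eq:goal} holds for $S_2$, because $2st\le s+t$ and
$S_2\ge\psi\mu\nu$. It holds for $S_1$, because $e^t\psi=e^t-1-t\le3/4$ and hence
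$2t\nu e^t\psi\le\frac32t\nu\le t+\nu/2\le t+s$.
\end{proof}

For $j=0,\dots,T$, let $t_j=j/T$, and let the \emph{price} $\gamma_j$ be a
rational number with $e^{-t_j}\le\gamma_j\le\min(1,e^{-t_j}+1/K)$. Fix $j$ and
an agent $v$, and let
\[
F=F_{j,v}=\{c:\pos_v(c)\le K\text{ and }u_v(c)>\gamma_j\}
\]
be the set of her \emph{favorites}. Put $r_c=u_v(c)$ for $c\in F$, and $r_c=0$
otherwise.

For a set $R\subseteq\{c:y_c>0\}$, consider the following experiment. Each
agent $w$ receives at most one offer from $F$, which comes from $c$ with
probability $x_{wc}$. Independently, each $c\in R\setminus F$ makes her an offer
with probability $x_{wc}/y_c$. She accepts an offer that maximizes
$(u_w(c)-r_c)_+$. By~\eqref{eq:lp}, the acceptance probabilities $\xi_{wc}$ form
a fractional assignment to $R\cup F$. We define
\[
B_{j,v}(R)=\gamma_jK+\sum_{c\in F}(r_c-\gamma_j)-\gamma_j|R\setminus F|
+\frac1L\sum_{w,c}\xi_{wc}(u_w(c)-r_c)_+ .
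\]

\begin{lemma}\label{lem:sample}
In deterministic polynomial time we can compute sets
$\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_T\subseteq\{c:y_c>0\}$
such that, for each $j\in[T]$,
\[
(|R_j|-t_jK)^2\le2TK\qquad\text{and}\qquad
\frac1n\sum_{v\in N}\bigl(\rho\,\OPT-1-B_{j,v}(R_j)\bigr)_+^2\le2TK .
\]
\end{lemma}

\begin{proof}
We first choose the sets at random. Independently, each alternative $c$ enters
the chain at step $j$ with probability $y_c/T$, for each $j\in[T]$, and otherwise
never enters. Thus $\Pr[c\in R_j]=t_jy_c$.

Fix $j$ and $v$, and write $t=t_j$ and $\psi=\psi(t)$. For an agent $w$, define
$\mu_w$, $\mu_w(\tau)$, and $\eta_w(\tau)$ as in Lemma~\ref{lem:agent}, with
$x_c=x_{wc}$ and $a_c=u_w(c)$. Integrating the tail of her best offer gives
\begin{equation}\label{eq:offers}
\sum_c\xi_{wc}(u_w(c)-r_c)_+=\int_0^1\Bigl(1-(1-\eta_w(\tau))
\prod_{c\in R_j\setminus F,\ u_w(c)>\tau}\Bigl(1-\frac{x_{wc}}{y_c}\Bigr)
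\Bigr)d\tau .
\end{equation}
The expectation of the product is at most $e^{-t\mu_w(\tau)}$. The first two
terms of $B_{j,v}$ add up to $\sum_{i\le K}\max(\alpha_i,\gamma_j)$. Further,
$\gamma_j\E|R_j\setminus F|\le\frac1L\sum_wte^{-t}\mu_w+1$. Applying
Lemma~\ref{lem:agent} to each agent $w$, we obtain
\[
\E B_{j,v}(R_j)\ge\sum_{i=1}^K\max(\alpha_i,e^{-t})+\rho\,\OPT
-\sum_cy_c\max(\rho r_c,\rho-\psi)-1 .
\]
As $y_c\le1$ and $\sum_cy_c=K$, the last sum is at most
\[
K(\rho-\psi)+\sum_{c\in F}(\rho r_c-\rho+\psi)_+
\le\sum_{i=1}^K\max(\rho\alpha_i,\rho-\psi).
\]
So \eqref{eq:key} yields $\E B_{j,v}(R_j)\ge\rho\,\OPT-1$.

Adding an alternative from $F$ to $R$ does not affect $B_{j,v}(R)$. Adding
$c\notin F$ lowers the third term by $\gamma_j\le1$, and raises the fourth by an
amount between $0$ and $\frac1L\sum_wx_{wc}/y_c=1$. Thus $B_{j,v}$ changes by at
most $1$, and the Efron--Stein inequality bounds its variance by
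$\sum_cty_c\le K$. The variance of $|R_j|$ is also at most $K$. Consequently,
\[
Z=\sum_{j=1}^T\Bigl((|R_j|-t_jK)^2+\frac1n\sum_v
\bigl(B_{j,v}(R_j)-\E B_{j,v}(R_j)\bigr)^2\Bigr)
\]
has expectation at most $2TK$. Any outcome with $Z\le2TK$ proves the lemma.

We find such an outcome by the method of conditional expectations. The integrand
in~\eqref{eq:offers} is a step function with at most $m+1$ pieces. Hence, after
expanding the squares, $Z$ is a sum of polynomially many products, each with one
factor per alternative that depends only on the entry step of that alternative.
By independence, all the conditional expectations can be computed exactly in
polynomial time.
\end{proof}

\subsection{Algorithm LS}

Algorithm~LS (local search) is presented in Figure~\ref{fig:alg}. It lowers the
price of a seat from $1$ to about $1/e$ while the sample grows. At each price it
buys the alternatives that are worth more than the price, and it sells the
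unsampled ones that have become worth noticeably less.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}\small
\begin{enumerate}
\item Solve~\eqref{eq:lp}, compute the sets $R_j$ of Lemma~\ref{lem:sample}, and
set $W\leftarrow\emptyset$.
\item For $j=1,\dots,T$, run the following phase. As soon as $|W|=K-D$, even in
the middle of a phase, go to step~3.
\begin{enumerate}
\item Insert the members of $R_j\setminus W$ into $W$, one at a time.
\item While one of the following moves is available, make it:\\
\hspace*{1em}insert some $c\notin W$ with $z(W\cup\{c\})-z(W)>\gamma_j$;\\
\hspace*{1em}delete some $c\in W\setminus R_j$ with
$z(W)-z(W\setminus\{c\})<\gamma_j-1/T$.
\end{enumerate}
\item Extend $W$ arbitrarily to $K$ alternatives and return an optimal Monroe
assignment to them.
\end{enumerate}
\end{minipage}}
\caption{The pseudocode for Algorithm~LS.}\label{fig:alg}
\end{figure}

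\begin{theorem}\label{thm:alg}
Algorithm~LS runs in deterministic polynomial time and returns an assignment of
value at least $\rho(\alpha,K)\,\OPT-O(\delta K)$. The better of the outputs of
Algorithms~LS and~GM is a $(\rho(\alpha,K)-O(\sqrt\delta))$-approximate solution.
\end{theorem}

\begin{proof}
We use the potential $\Lambda_j(W)=z(W)+\gamma_j(K-|W|)$, which always lies in
$[0,K]$. Every move in step 2(b) increases it, and every deletion increases it
by more than $1/T$. So a phase has at most $KT$ deletions and at most $KT+K$
insertions, and the running time is polynomial.

We claim that whenever phase $j$ is completed,
\begin{equation}\label{eq:inv}
\Lambda_j(W)\ge\rho\,\OPT-O(\delta K).
\end{equation}
At this moment $R_j\subseteq W$, $|W|<K-D$, and no move is available. Fix an
optimal partial assignment to $W$, and let $U$ be the set of unassigned agents.
Then $|U|\ge DL$. Each $c\notin W$ is a favorite of fewer than $L$ agents from
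$U$, since otherwise we could insert it. Thus the average of
$|F_{j,v}\setminus W|$ over $v\in U$ is at most $m/D\le D$.

Fix $v\in U$, write $F=F_{j,v}$, and let $S=R_j\cup(F\cap W)\subseteq W$. No
member of $W\setminus S$ can be deleted, so submodularity gives
$z(W)-z(S)\ge(\gamma_j-1/T)|W\setminus S|$. That is,
\[
\Lambda_j(W)\ge\Lambda_j(S)-K/T .
\]
Now apply Lemma~\ref{lem:reserve} to $S$, with the reserve prices and the
fractional assignment from the definition of $B_{j,v}(R_j)$, both restricted to
$S$. Each omitted alternative $c\in F\setminus W$ contributes at most
$(r_c-\gamma_j)+(1-r_c)\le1$ to $B_{j,v}(R_j)$. Hence
\[
\Lambda_j(S)\ge B_{j,v}(R_j)-|F\setminus W| .
\]
By Lemma~\ref{lem:sample} and the Cauchy--Schwarz inequality, the average of
$B_{j,v}(R_j)$ over $v\in U$ is at least
\[
\rho\,\OPT-1-\sqrt{2TKn/|U|}\ \ge\ \rho\,\OPT-1-K\sqrt{2T/D} .
\]
The last term is $O(\sqrt K/\delta)=O(\delta K)$, because $\delta\ge K^{-1/4}$.
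Averaging over $v\in U$ proves~\eqref{eq:inv}. The claim also holds for $j=0$,
since $\Lambda_0(\emptyset)=K$.

Suppose that the algorithm stops during phase $j$. Then \eqref{eq:inv} held at
the end of phase $j-1$. Changing the price to $\gamma_j$ lowers the potential by
at most $K/T+1$. Step 2(a) makes at most
$|R_j|-|R_{j-1}|\le K/T+2\sqrt{2TK}=O(\delta K)$ insertions, and each of them
lowers it by at most $1$. Step 2(b) only raises it. So \eqref{eq:inv} holds, with
a larger constant, when the algorithm stops. At that moment
$z(W)\ge\Lambda_j(W)-D$.

If instead all the phases are completed, then $W\supseteq R_T$, so
$z(W)\ge\Lambda_T(W)-\sqrt{2TK}$. In both cases
$z(W)\ge\rho\,\OPT-O(\delta K)$.

This also gives the multiplicative guarantee when $\OPT\ge\sqrt\delta K$. For
the remaining case we use the pigeonhole argument of~\cite{sfs}. Suppose that
$i\le K-D$ seats have been filled. At least $DL$ agents are unassigned, and each
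has at least $D$ unused alternatives among her top $i+D$. Since $D^2\ge m$, some
unused alternative is among the top $i+D$ for $L$ of these agents. Filling the
seats in this way shows that $\OPT\ge\sum_{i\le K}\alpha_i-D$. So, if
$\OPT<\sqrt\delta K$, then
\[
\rho\le\frac{G(0,1)}{H(0)}\le1-\frac1e+\frac1K\sum_{i\le K}\alpha_i
\le1-\frac1e+O(\sqrt\delta).
\]
Algorithm~GM greedily maximizes the monotone submodular function $z$, and thus
achieves ratio $1-1/e$~\cite{nwf,sfs}. This completes the proof.
\end{proof}

If $m=o(K^2)$, then $\delta=o(1)$. So Theorems~\ref{thm:hard} and~\ref{thm:alg}
together prove Theorem~\ref{thm:main}.

\section{Evaluation of the Threshold}

We now compute $\rho$ for the scoring functions discussed in~\cite{sfs}. There,
ballots truncated to $P$ positions are evaluated with the vector
$(m-1,\dots,m-P,0,\dots,0)$, which we call truncated Borda. The optimum is taken
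with respect to the same vector.

\begin{corollary}\label{cor:approval}
Consider a family of $P$-approval or truncated Borda vectors with $P\le K$,
$P\to\infty$, $m/K\to\infty$, and $m=o(K^2)$. Then Theorem~\ref{thm:main} holds
with $1-(1-P/K)/e$ in place of $\rho(\alpha,K)$.
\end{corollary}

\begin{proof}
Both families are regular. For $P$-approval, put $k=K-\max(b,P)$. Then
$H(b)=P+k$ and $G(b,t)\ge P+k(e^{-t}+\psi(t))\ge P+k(1-1/e)$. Since $k\le K-P$,
we get $G/H\ge1-(1-P/K)/e$, with equality for $b=P$ and $t=1$.

The first $K$ normalized truncated Borda scores differ from the $P$-approval
scores by $o(1)$. This changes $G$ and $H$ by $o(K)$. Since $H\ge K/e$ at the
minimizers, it changes $\rho$ by $o(1)$.
\end{proof}

\begin{corollary}\label{cor:borda}
For each fixed integer $1/\kappa\ge2$, the Monroe rule with the Borda score and
$m=K/\kappa$ has a deterministic polynomial-time
$(1-\kappa/2+\kappa^2/2-\kappa^3)$-approximation algorithm.
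\end{corollary}

\begin{proof}
Put $\beta=b/K$, $d=1-e^{-t}$, and $s=\kappa(1-\beta)$. We omit terms of order
$1/K$. We have $H(b)/K=1-\kappa\beta^2/2$ and $\psi(t)=d+(1-d)\ln(1-d)\ge d^2/2$.
Bound $\max(\alpha_i,e^{-t})$ from below by $\alpha_i$ for $i\le(1-s)K$, and by
$e^{-t}$ for the other $i$. This gives
\[
\frac{G(b,t)}K\ge1-\frac{\kappa(1-s)^2}2-sd+(1-\beta)\frac{d^2}2
\ge1-\frac\kappa2+(1-\beta)\frac{\kappa^2}2-\frac{\kappa^3}2 .
\]
The right-hand side is at least $1/2$, so dividing it by $1-\kappa\beta^2/2$
adds at least $\kappa\beta^2/4$. As
$\kappa\beta^2/4-\beta\kappa^2/2\ge-\kappa^3/4$, we get
$\rho\ge1-\kappa/2+\kappa^2/2-\frac34\kappa^3-O(1/K)$. Theorem~\ref{thm:alg} now
gives the claim for all $K$ above a constant that depends on $\kappa$. For
smaller $K$ we try all the committees.
\end{proof}

\section{Summary}

We have determined the approximation threshold of the Monroe rule for all regular
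scoring families with $m=o(K^2)$. One algorithm attains it for all of them. Its
analysis compares the output of Algorithm~LS with the value of~\eqref{eq:lp},
which thus serves as the sharper upper bound on the optimum sought
in~\cite{sfs}. Table~\ref{tab:summary} lists the main special cases.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Scores & Guarantee in~\cite{sfs} & Threshold & Reference\\
\hline
any regular family & $1-1/e$ & $\rho(\alpha,K)$ & Theorem~\ref{thm:main}\\
$P$-approval & $1-1/e$ & $1-(1-P/K)/e$ & Corollary~\ref{cor:approval}\\
truncated Borda & $\max(1-1/e,\,P/K)$ & $1-(1-P/K)/e$ &
Corollary~\ref{cor:approval}\\
\hline
Borda, $K=\kappa m$ & $1-\frac\kappa2$ &
$1-\frac\kappa2+\frac{\kappa^2}2+o(\kappa^2)$ &
Thm.~\ref{thm:borda}, Cor.~\ref{cor:borda}\\
\hline
\end{tabular}
\caption{Approximability of the Monroe rule as $K\to\infty$, assuming
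$\p\ne\np$. The first three rows assume $K\ll m\ll K^2$ and, where relevant,
$1\ll P\le K$. In the last row $\kappa\to0$, and the optimality of the quadratic
term assumes the UGC.}\label{tab:summary}
\end{table}

Several questions remain. We have not determined the exact threshold for the
Borda score at a given value of $K/m$, nor its minimum over all such values. The
results on coverage in~\cite{fss} suggest that this may require semidefinite
programming. We also do not have a general formula for $m=\Omega(K^2)$, or for
scores that drop within the first few positions, such as $\alpha_i=2^{1-i}$.
Finally, we have made no attempt to optimize the error terms, and it would be
useful to test Algorithm~LS on elections of realistic size.

\end{document}
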